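# Oracle-Free Gaussian Combinatorial Bandits with Arbitrary Unknown Symmetric Rewards: A Sharp Quasi-Polynomial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits in which an agent picks $K$ of $N$ arms and earns an unknown function of their noisy rewards. Existing guarantees assume that this function is known or structured, and they rely on an optimization oracle or on clustered contexts. We show that with Gaussian noise of known variance, it is enough that the function is bounded and ignores the order of its arguments. For every such function, our algorithm, Moment Clustering (MoClust), has regret
$$\widetilde O\Big(\sqrt{\tilde dT}+K^{(\frac18+o(1))\frac{\log K}{\log\log K}}\sqrt T\Big)$$
over $T$ rounds, where $\tilde d$ is the effective dimension of the base arm model. The second term is the price of not knowing the super arm reward, and the constant $1/8$ is optimal. The lower bound holds even for monotone Lipschitz rewards and two well separated clusters. Under cardinality or cluster constraints, MoClust competes with the exact optimum in quasi-polynomial time and uses no oracle. Polynomial time is impossible under a standard complexity assumption.

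## 1 Introduction

In a contextual combinatorial bandit, an agent repeatedly chooses a set of base arms, called a super arm. A recommender might choose $K$ users to receive a movie. It then sees each user's response and an overall score for the campaign. The responses depend on known contexts through an unknown function. The score depends on the responses through a second function, which is often unknown as well. Atalar and Joe-Wong (2024) asked whether an agent can learn both functions, and act on them, without an oracle for the best super arm.

**Limits of existing guarantees.** Their algorithm, NeUClust, comes with an $\widetilde O(\tilde d\sqrt T)$ bound for monotone Lipschitz rewards. That bound rests on an assumption about the clusters that the algorithm itself selects, and its proof places the optimal super arm inside one cluster. It therefore does not say what learning the second function costs. Generic methods suggest that the cost is prohibitive. Treating super arms as unrelated gives $\binom NK$ arms, and discretizing a Lipschitz function of $K$ variables gives regret $T^{(K+1)/(K+2)}$.

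We find that **the super arms cluster even when the contexts do not**. Two super arms whose means share a few local moments produce almost the same unordered set of responses. No bounded symmetric reward can tell them apart.

**Challenges.** There are three obstacles. The reward has no regularity, so it cannot be fitted by regression. The distribution of responses under a super arm is unknown, so exact importance weights are unavailable. Finally, a sharp bound requires counting distinguishable super arms, whose likelihoods are permanents.

### 1.1 Related Work

Work on **combinatorial bandits with nonlinear rewards** generally assumes a known objective and an offline oracle (Chen et al. 2013, 2016; Hwang et al. 2023). Recent near-optimal results cover additive rewards with general function approximation (Qin and Zhang 2026) and known monotone objectives (Hu and Ghuge 2026; Zhuo and Nagarajan 2026).

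The closest statistical model is **mediator feedback**, where an action produces an observed outcome that determines the reward (Papini et al. 2019; Eldowa et al. 2024). Our complexity measure $C_K$ is a Shtarkov (1987) sum, used for bandits by McMahan and Streeter (2009). In these works the outcome distributions are known and the comparator is a fixed policy or expert. Here the distributions must be learned, and the comparator is the best super arm of each round. Our estimator combines the balance heuristic (Veach and Guibas 1995) with damped weights like those of Metelli et al. (2021). We separate data into levels as in Auer (2002) and Valko et al. (2013).

Unordered responses form a **permutation mixture**, the output of a noisy permutation channel (Makur 2020; Tang and Polyanskiy 2021). Han and Niles-Weed (2024) compare such mixtures with product measures and bound the channel's Shannon capacity. Liang and Han (2025) sharpen the comparison. We need a pointwise comparison, which we obtain by extending the permanent argument of Han and Niles-Weed beyond positive semidefinite matrices. Our clustering lemma is a Gaussian counterpart of moment matching for sums of indicators (Roos 2000; Daskalakis and Papadimitriou 2015), and it uses the centered expansion of Han and Niles-Weed. Moment methods for ordinary Gaussian mixtures are classical (Ghosal and van der Vaart 2001; Wu and Yang 2020).

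### 1.2 Our Contributions

Write $\Lambda_K=(\log K)^2/\log\log K$.

- We prove **square-root regret for every bounded symmetric reward** and every feasible family (Theorem 1). The costs of learning the two functions add, and the second is $\widetilde O(e^{(1/8+o(1))\Lambda_K}\sqrt T)$.
- We prove a **lower bound with the same constant $1/8$** (Theorem 2). Monotonicity, Lipschitz continuity and separated clusters do not lower this constant.
- We **remove the oracle** in quasi-polynomial time, with no approximation factor, and show that polynomial time would give a fixed-parameter algorithm for Clique (Theorem 3).

## 2 Problem Formulation

Let $[N]=\{1,\dots,N\}$ and $\log^+x=\max\{0,\log x\}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\phi_a(y)=\phi(y-a)$. The noise level $\sigma>0$ is fixed, and asymptotic notation may depend on it. The notation $\widetilde O$ hides logarithmic factors, and $o(1)$ refers to $K\to\infty$.

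### 2.1 Contextual Combinatorial Bandit Setting

There are $T\ge2$ rounds. In round $t$ the agent sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,N}$ and a nonempty family $\mathcal S_t$ of $K$-subsets of $[N]$. These are arbitrary but fixed before play begins. The agent chooses $S_t\in\mathcal S_t$. It observes the base arm rewards $\mathbf r_t=(r_{t,i})_{i\in S_t}$ and a super arm reward $R_t\in[0,1]$.

**Assumption 1 (Gaussian noise).** We have $r_{t,i}=h(\mathbf x_{t,i})+\xi_{t,i}$, where $h$ takes values in $[0,1]$ and the $\xi_{t,i}$ are independent $\mathcal N(0,\sigma^2)$ variables. The agent knows $\sigma$.

This is stronger than the sub-Gaussian assumption of Atalar and Joe-Wong, and our proofs use it essentially.

### 2.2 Base Arm Reward Function

**Assumption 2 (Kernel model).** On the $TN$ contexts, $h(\mathbf x)=\langle\boldsymbol\theta^*,\psi(\mathbf x)\rangle$, where $\psi$ is the feature map of a known kernel and $\|\boldsymbol\theta^*\|\le B$ for a known $B$.

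Let $\mathbf H$ be the Gram matrix of the contexts and $\mathbf h$ the vector of their means. If $\mathbf H$ is invertible, Assumption 2 holds for any $B\ge\sqrt{\mathbf h^\top\mathbf H^{-1}\mathbf h}$. For the neural tangent kernel this is the usual neural bandit model. We work with the kernel directly and train no network.

### 2.3 Super Arm Reward Function

**Assumption 3 (Symmetry).** Given $\mathbf r_t$, the reward $R_t$ is drawn afresh from a law that depends only on $\mathbf r_t$. Its mean is $R(\mathbf r_t)$, where $R:\mathbb R^K\to[0,1]$ is unknown, measurable and invariant under permutations of its arguments.

Examples include the indicator that 80% of the users were satisfied, and scores that reward agreement or controversy. We assume neither continuity nor monotonicity.

For $\mathbf a\in[0,1]^K$, the density of a uniformly shuffled draw from $\mathcal N(\mathbf a,\sigma^2\mathbf I)$ is
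$$p_{\mathbf a}(\mathbf r)=\frac1{K!}\sum_{\pi}\prod_{i=1}^K\frac1\sigma\,\phi\Big(\frac{r_i-a_{\pi(i)}}\sigma\Big).$$
By symmetry, a super arm with means $\mathbf a$ has expected reward $u(\mathbf a)=\int R\,p_{\mathbf a}$.

### 2.4 Regret Formulation

With $\mathbf h_{t,S}=(h(\mathbf x_{t,i}))_{i\in S}$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S_t}u(\mathbf h_{t,S})-u(\mathbf h_{t,S_t})\Big).$$

## 3 Proposed MoClust Algorithm

MoClust has $L=\lceil\log_2T\rceil$ levels. Level $\ell$ aims at accuracy $\epsilon_\ell=2^{-\ell}$. It keeps two stores of data, $\mathcal B_\ell$ for learning $h$ and $\mathcal D_\ell$ for learning $R$. Fix a regularizer $\lambda>0$ and set
$$\delta=(10T)^{-3},\qquad \iota=\log(N/\delta),\qquad \beta=\sqrt\lambda B+\sigma\sqrt{2\iota},$$
$$\alpha_\ell=\frac{\sigma^2\epsilon_\ell^2}{512\beta^2\iota},\qquad\gamma_\ell=\frac{\epsilon_\ell}{16K\iota},\qquad\nu_\ell=\frac{\epsilon_\ell^2}{1024K\iota}.$$
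The quantities below depend on the round and the level. We suppress both indices.

**Base arm estimates.** Let $\mathbf Z=\lambda\mathbf I+\sum_{(\mathbf x,r)\in\mathcal B_\ell}\psi(\mathbf x)\psi(\mathbf x)^\top$. Let $\hat h_i$ be the ridge prediction for arm $i$ from $\mathcal B_\ell$, clipped to $[0,1]$. Put
$$s_i=\|\psi(\mathbf x_{t,i})\|_{\mathbf Z^{-1}},\qquad w_i=\min\{2K+1,\lceil Ks_i^2/\alpha_\ell\rceil\},\qquad w(S)=\sum_{i\in S}w_i.$$
Then
$$w(S)\le2K\ \Rightarrow\ \sum_{i\in S}s_i^2\le2\alpha_\ell,\qquad w(S)>2K\ \Rightarrow\ \sum_{i\in S}s_i^2>\alpha_\ell.\tag{1}$$

**Clustering the super arms.** Let $m_0=\lceil\log_2(3K/\delta)\rceil$ and split $[0,1]$ into $\lceil10/\sigma\rceil$ equal intervals. If $a$ lies in the interval with midpoint $c$, put $x=20(a-c)/\sigma\in[-1,1]$. Define an integer vector $\zeta(a)$ with one block per interval. The block of the interval containing $a$ is $(\lfloor2^{m_0}x^l\rfloor)_{l=0}^{m_0}$, and the other blocks are zero.

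The *signature* of a $K$-subset $S$ is $\sum_{i\in S}(w_i,\zeta(\hat h_i))$. Subsets with the same signature form a *cluster*. Set $q_S=p_{\hat{\mathbf h}_{S'}}$, where $S'$ is the lexicographically first member of the cluster of $S$.

**Super arm estimates.** The store $\mathcal D_\ell$ holds triples $(q_s,\mathbf r_s,R_s)$. With sums over this store, define
$$W=\sum_sq_s,\qquad g_S=\frac{q_S}{W+q_S/\gamma_\ell},\qquad\hat u(S)=\sum_sR_s\,g_S(\mathbf r_s),\qquad v(S)=\int q_Sg_S.$$
The number $v(S)$ measures how poorly past responses cover those of $S$.

**Algorithm 1 (MoClust).** All stores start empty. In round $t$, set $\mathcal A_1=\mathcal S_t$. For $\ell=1,\dots,L$:

1. If some $S\in\mathcal A_\ell$ has $w(S)>2K$, play the lexicographically first one. Add its context-reward pairs to $\mathcal B_\ell$ and end the round.
2. Otherwise, if some $S\in\mathcal A_\ell$ has $v(S)>\nu_\ell$, play the lexicographically first one. Add $(q_S,\mathbf r_t,R_t)$ to $\mathcal D_\ell$ and end the round.
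3. Otherwise, set
$$\mathcal A_{\ell+1}=\Big\{S\in\mathcal S_t:\ w(S)\le2K,\ v(S)\le\nu_\ell,\ \hat u(S)\ge\max_{\mathcal A_\ell}\hat u-2\epsilon_\ell\Big\}.$$

If the round passes every level, play any member of $\mathcal A_{L+1}$ and store nothing.

**Selection without an oracle.** We do not require $\mathcal A_{\ell+1}\subseteq\mathcal A_\ell$. Each step therefore depends on a feasible $S$ only through its signatures at two consecutive levels, which dynamic programming can enumerate. We allow $v$ and $\hat u$ to be computed with errors $\nu_\ell/2$ and $\epsilon_\ell/4$. Each is computed once per cluster with fresh random bits, and the total probability of exceeding these errors must be at most $1/T$.

## 4 Regret Analysis

All proofs are in the Appendix.

**Definition 1.** Let $\Gamma=\log\det(\mathbf I+\mathbf H/\lambda)$. The **effective dimension** is $\tilde d=\Gamma/\log(1+TN/\lambda)$.

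**Definition 2.** The **effective number of super arms** is $C_K=\int\sup_{\mathbf a\in[0,1]^K}p_{\mathbf a}(\mathbf r)\,d\mathbf r$.

The first lemma justifies the clustering for all rewards at once.

**Lemma 1 (Moments determine the responses).** *If $\mathbf a,\mathbf a'\in[0,1]^K$ satisfy $\sum_i\zeta(a_i)=\sum_i\zeta(a_i')$, then $\|p_{\mathbf a}-p_{\mathbf a'}\|_1\le\delta$.*

**Lemma 2 (Accuracy).** *With probability at least $1-1/T$, the following holds at every round and level. Every $K$-subset $S$ with $w(S)\le2K$ and $v(S)\le2\nu_\ell$ satisfies $|\hat u(S)-u(\mathbf h_{t,S})|\le\frac34\epsilon_\ell$.*

Here $v$ and $\hat u$ are the exact values. Outside a negligible event, a small error in the means changes the response density by a small *relative* amount. Importance weighting does not amplify such errors, which is why the two learning costs add.

**Lemma 3 (Exploration rounds).** *If the numerical tolerances are met, at most $2\Gamma/\alpha_\ell$ rounds go to $\mathcal B_\ell$, and at most $2C_K\log(eT)/\nu_\ell$ rounds go to $\mathcal D_\ell$.*

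It remains to estimate $C_K$. Without shuffling it would equal $(1+1/(\sigma\sqrt{2\pi}))^K$. The following inequality captures the effect of shuffling.

**Lemma 4 (Permanents of low rank).** *Let $A$ be a positive $K\times K$ matrix of rank at most $m+1$. Suppose any two entries in the same row have ratio at most $\rho$. Then*
$$\frac{\operatorname{per}A}{K!}\le\rho^{2m}\prod_{i=1}^K\Big(\frac1K\sum_{j=1}^KA_{ij}\Big).$$

**Lemma 5 (Few effective super arms).** $\log C_K\le(\frac14+o(1))\Lambda_K$.

**Lemma 6 (Many distinguishable super arms).** *There is an integer $M_K$ with $\log M_K\ge(\frac14-o(1))\Lambda_K$ for which the following exist:*

- *vectors $\mathbf a^0,\dots,\mathbf a^{M_K}\in\{0,\frac1K,\dots,1\}^K$ with equal coordinate sums;*
- *disjoint permutation-invariant sets $D_0,\dots,D_{M_K}\subseteq\mathbb R^K$ with $\int_{D_j}p_{\mathbf a^j}\ge0.9$ for every $j$.*

Since $C_K\ge0.9M_K$, both $\log C_K$ and $\log M_K$ equal $(\frac14+o(1))\Lambda_K$.

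**Theorem 1 (Regret bound).** *Under Assumptions 1–3, MoClust satisfies*
$$\mathcal R(T)\le256\sqrt{\iota LT\big(\beta^2\Gamma/\sigma^2+2KC_K\log(eT)\big)}+6.$$
*Consequently,*
$$\mathcal R(T)=\widetilde O\Big((1+\sqrt\lambda B)\sqrt{\tilde dT}+e^{(1/8+o(1))\Lambda_K}\sqrt T\Big).$$

**Theorem 2 (Lower bound).** *Let $K$ be sufficiently large. For every $T$ and every algorithm, even one that knows $h$, the following instances exist. In both, $h$ is linear in a context of dimension at most two.*

*(a) There is an instance with $K(K+1)$ fixed arms, all $K$-subsets feasible, and $R_t=R(\mathbf r_t)\in\{0,1\}$, on which*
$$\mathcal R(T)\ge0.1\min\{T,\sqrt{M_KT}\}.$$

*(b) There is an instance with $2K$ arms, forming two clusters that are the only feasible super arms, on which*
$$\mathcal R(T)\ge c_\sigma\min\{T/K,\sqrt{M_KT}\}.$$
*Here $c_\sigma>0$ depends only on $\sigma$, and $u$ is nondecreasing and $1/K$-Lipschitz in each coordinate.*

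**Dependence on $K$.** The price of an unknown super arm reward is thus $e^{(1/8+o(1))\Lambda_K}\sqrt T$, up to logarithms. Suppose $N$, $\sqrt\lambda B$ and $\tilde d$ are polynomial in $K$. Then the worst-case horizon needed for small constant average regret is $K^{(1/4+o(1))\log K/\log\log K}$.

If $u$ is monotone *and* all $K$-subsets are feasible, the $K$ largest means are optimal and $R$ need not be learned. Theorem 2 shows that dropping either condition can bring the full price. Part (b) also shows that monotonicity, Lipschitz continuity and separated clusters cannot alone give regret $\mathrm{poly}(K,N)\sqrt T$.

**Theorem 3 (Cost of removing the oracle).**

*(a) Suppose each $\mathcal S_t$ consists of all $K$-subsets that lie within one of some given disjoint groups of arms. A single group gives the cardinality constraint. Then MoClust runs in expected time $\mathrm{poly}(N)(KT)^{O(\log(KT))}$, counting kernel evaluations, Gaussian draws and elementary real operations as single steps.*

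*(b) Let $\sigma$ be rational, $f$ computable and $c\ge1$ constant. Suppose a randomized Turing machine that is given the means has running time $f(K)(NT)^c$ and regret at most $f(K)N^cT^{1-1/c}$ on all cardinality-constrained instances. Then $k$-Clique has a randomized fixed-parameter algorithm, contradicting the randomized exponential time hypothesis.*

## 5 Conclusion

Under Gaussian noise, an agent can learn and optimize any bounded symmetric super arm reward at the rate $\sqrt T$. It needs no model of that reward, no clustered contexts and no oracle. The statistical price is quasi-polynomial in $K$, and we have determined its leading exponent. These results are theoretical, and we have not tested MoClust in practice. Future work includes noise of unknown shape and contexts that react to past actions.

## Appendix: Proofs

Facts F1–F5 are stated at the end. Symbols introduced inside a proof are local to it.

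### Proof of Lemma 1

The entries with $l=0$ show that $\mathbf a$ and $\mathbf a'$ have equally many coordinates in each interval. A draw from $p_{\mathbf a}$ can be made by drawing the shuffled responses of each interval independently and then shuffling their union. So the distance is at most the sum of the distances for the separate intervals. It suffices to prove the bound $3n2^{-m_0}$ for an interval with $n\ge1$ coordinates.

Shift and rescale so that $\sigma=1$, $a_i=x_i/20$ and $a_i'=x_i'/20$, with $|x_i|,|x_i'|\le1$. The power sums of order $l\le m_0$ differ by at most $n2^{-m_0}$, and the others by at most $2n$. Hence
$$\tau:=\sum_{l\ge1}2^{-l}\Big|\sum_i\big(x_i^l-(x_i')^l\big)\Big|\le3n2^{-m_0}\le1.$$
We show that the distance is at most $\tau$.

*Step 1: centering.* Let $f=\frac1n\sum_i\phi_{a_i}$, and let $D(z)=\phi_z/f-1$ for complex $z$. Each $D(z)$ has mean zero under $f$. Let $\bar a$ be the average of the $a_i$. Jensen's inequality gives $f\ge e^{-1/800}\phi_{\bar a}$. Thus in $L^2(f)$,
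$$\|D(z)\|^2=\int\frac{|\phi_z|^2}f-1\le e^{|z-\bar a|^2+1/800}-1.$$
So $D$ is an entire $L^2(f)$-valued function, and $\|D(z)\|\le1/6$ for $|z|\le1/10$.

*Step 2: expansion.* Define the product of symmetric functions of $j$ and $k$ variables to be their tensor product averaged over all permutations of the $j+k$ variables. This product is commutative and associative. It is also submultiplicative for the $L^2$ norms under powers of $f$.

Let $e_j$ and $e_j'$ be the elementary symmetric polynomials in the $D(a_i)$ and the $D(a_i')$. With $\mathbf 1$ the constant function of one variable,
$$\frac{p_{\mathbf a}}{f^{\otimes n}}=\prod_i(\mathbf 1+D(a_i))=\sum_{j=0}^ne_j\mathbf 1^{n-j},$$
and likewise for $\mathbf a'$. The function $e_j-e_j'$ has mean zero in each variable. Hence $(e_j-e_j')\mathbf 1^{n-j}$ is an average of $\binom nj\ge(n/j)^j$ orthogonal copies of it. Therefore
$$\|p_{\mathbf a}-p_{\mathbf a'}\|_1\le\sum_{j=1}^n(j/n)^{j/2}\|e_j-e_j'\|.\tag{2}$$

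*Step 3: power sums.* Put $P_k=\sum_iD(a_i)^k$ and define $P_k'$ similarly. Then $P_1=0$ and $\|P_k\|\le n6^{-k}$. By Cauchy's estimate, the $l$-th Taylor coefficient of $D(z)^k$ has norm at most $6^{-k}10^l$. Thus $\|P_k'-P_k\|\le6^{-k}\tau$.

Newton's identities give the formal identity
$$E(t):=\sum_je_jt^j=\exp\sum_{k\ge1}(-1)^{k-1}P_kt^k/k.$$
It follows that
$$\sum_j(e_j'-e_j)t^j=E(t)\Big(\exp\Big[\sum_{k\ge1}(-1)^{k-1}(P_k'-P_k)t^k/k\Big]-1\Big).$$
Bound coefficients by their norms and evaluate at $t=6s$, where $0<s\le1/2$. This gives
$$(6s)^j\|e_j'-e_j\|\le\exp\Big(n\sum_{k\ge2}\frac{s^k}k\Big)\big((1-s)^{-\tau}-1\big)\le e^{ns^2}(2^\tau-1)\le e^{ns^2}\tau.$$
Take $s=\frac12\sqrt{j/n}$. The $j$-th term of (2) is then at most $\tau(e^{1/4}/3)^j\le\tau2^{-j}$. Summing over $j$ completes the proof. ∎

### Proof of Lemma 2

*Step 1: independence.* Fix the algorithm's random bits, and order the stores as $\mathcal B_1,\mathcal D_1,\mathcal B_2,\dots$. Give each store its own independent copy of the environment's randomness for each round, to be used if that round goes to that store. This does not change the law of the process.

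Call the rounds, super arms and densities in a store its *design*. The contents of earlier stores determine whether a round reaches the test for a given store, and with which active set. The test and the selected super arm may also depend on that store's current design, but they do not depend on its rewards. By induction on the rounds, the whole design of a store is a function of the randomness of earlier stores.

*Step 2: base arms.* Condition on the randomness of the stores before $\mathcal B_\ell$. The ridge prediction for arm $i$ then has bias at most $\sqrt\lambda Bs_i$ and Gaussian noise of variance at most $\sigma^2s_i^2$. So, except with probability $2TNe^{-\iota}=2T\delta$, we have $|\hat h_i-h(\mathbf x_{t,i})|\le\beta s_i$ for all $t$ and $i$.

Now condition on the randomness of $\mathcal B_\ell$ as well, and assume this event. Drop the subscript $\ell$. By (1), $w(S)\le2K$ implies
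$$\|\hat{\mathbf h}_S-\mathbf h_{t,S}\|_2\le\sigma\eta,\qquad\eta=\frac{\epsilon}{16\sqrt\iota}.$$

Consider the two Gaussian laws with these means. Outside a set of probability at most $2\delta$ under either law, their log likelihood ratio has absolute value at most $\eta\sqrt{2\iota}+\eta^2/2\le\epsilon/8$. Where this holds, their ratio is within $\epsilon/4$ of one. Lemma 1 gives $\|p_{\hat{\mathbf h}_S}-q_S\|_1\le\delta$. Hence, for every symmetric $g:\mathbb R^K\to[0,1]$,
$$\Big|\int g\,(p_{\mathbf h_{t,S}}-q_S)\Big|\le\frac\epsilon4\int gq_S+4\delta.\tag{3}$$
This also applies to every entry of $\mathcal D_\ell$, since each had $w\le2K$ when it was stored.

*Step 3: super arms.* Fix $t$ and $S$ with $w(S)\le2K$ and $v(S)\le2\nu$. Under our conditioning, $g_S$ is deterministic and the variables $X_s=R_sg_S(\mathbf r_s)\in[0,\gamma]$ are independent. The definition of $g_S$ gives
$$g_SW=q_S-q_Sg_S/\gamma\le q_S.$$
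Combining this with (3) yields three estimates:
$$\Big|\mathbb E\hat u(S)-\int Rg_SW\Big|\le\frac\epsilon4+4T\delta,$$
$$\Big|\int Rg_SW-\int Rq_S\Big|\le\frac{v(S)}\gamma\le\frac\epsilon{32},$$
$$\Big|\int Rq_S-u(\mathbf h_{t,S})\Big|\le\frac\epsilon4+4\delta.$$

Applying (3) to $g_S^2/\gamma^2$ gives
$$\sum_s\mathbb EX_s^2\le2\int g_S^2W+4T\delta\gamma^2\le2v(S)+\nu\le5\nu.$$
By F1, except with probability $2e^{-K\iota}$,
$$|\hat u(S)-\mathbb E\hat u(S)|\le\sqrt{10\nu K\iota}+\tfrac23\gamma K\iota\le0.15\epsilon.$$
Since $\epsilon\ge1/(2T)$, we have $8T\delta\le0.02\epsilon$. The four errors therefore sum to less than $3\epsilon/4$.

There are at most $N^K$ sets $S$. The total failure probability over all rounds and levels is at most $4LT\delta\le1/T$. ∎

### Proof of Lemma 3

For positive semidefinite $A$ we have $\det(\mathbf I+A)\ge1+\operatorname{tr}A$. By (1), each round sent to $\mathcal B_\ell$ therefore raises $\log\det(\mathbf Z/\lambda)$ by at least $\log(1+\alpha_\ell)\ge\alpha_\ell/2$. This quantity starts at zero and never exceeds $\Gamma$, which proves the first claim.

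Let $q_1,\dots,q_n$ be the densities in $\mathcal D_\ell$. Put $W_s=q_1+\dots+q_s$ and $\bar p=\sup_{\mathbf a}p_{\mathbf a}$. Since $\gamma_\ell\le1$, the test that admitted $q_s$ implies $\int q_s^2/W_s\ge\nu_\ell/2$. Pointwise,
$$\sum_s\frac{q_s^2}{W_s}\le\sum_sq_s\min\Big\{1,\frac{\bar p}{W_s}\Big\}\le\int_0^{T\bar p}\min\Big\{1,\frac{\bar p}x\Big\}dx=\bar p\log(eT).$$
Integration gives $n\nu_\ell/2\le C_K\log(eT)$. ∎

### Proof of Lemma 4

By F2, write $A_{ij}=x_iP_{ij}y_j$ with $P$ doubly stochastic. The weighted AM–GM inequality gives
$$\prod_i\sum_jA_{ij}\ge\prod_i\Big(x_i\prod_jy_j^{P_{ij}}\Big)=\prod_ix_i\prod_jy_j=\frac{\operatorname{per}A}{\operatorname{per}P}.$$
It remains to show that $\operatorname{per}P\le\rho^{2m}K!/K^K$.

Scaling preserves cross ratios, so $P_{il}P_{kj}\le\rho^2P_{ij}P_{kl}$. Summing over $k$ and $l$ gives $P_{ij}\ge1/(\rho^2K)$. Thus $P$ is a mixture of the uniform matrix, with weight $\rho^{-2}$, and another doubly stochastic matrix. Its top singular value is $s_0=1$. Its other possibly nonzero singular values $s_1,\dots,s_m$ are at most $1-\rho^{-2}$.

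Write $P=UV^\top$ with $U^\top U=V^\top V=\operatorname{diag}(s_0,\dots,s_m)$. Let $z$ be a standard complex Gaussian vector. By F3 and AM–GM,
$$\operatorname{per}P=\mathbb E\prod_i(Uz)_i\overline{(Vz)_i}\le K^{-K}\,\mathbb E\Big(\sum_ks_k|z_k|^2\Big)^K=\frac{K!}{K^K}\sum_{n_0+\dots+n_m=K}\prod_ks_k^{n_k}.$$
The last sum is at most $\prod_{k=1}^m(1-s_k)^{-1}\le\rho^{2m}$. ∎

### Proof of Lemma 5

We first record that, for fixed $c>0$ and $X\to\infty$,
$$\sum_{k\ge1}\log^+\frac{Xc^k}{k!}=\Big(\frac12+o(1)\Big)\Lambda_X.\tag{4}$$
To see this, put $n=\log X/\log\log X$. Stirling's formula gives $\log(k!/c^k)=(k/n+o(1))\log X$ uniformly for $k\le2n$, and the terms with $k>2n$ vanish. The sum is therefore asymptotic to $n\log X\int_0^1(1-x)\,dx$.

Change variables to $y=(r-\frac12)/\sigma$. The noise is now standard, and the means lie in $[-b,b]$ with $b=1/(2\sigma)$. Let $J_k=\mathrm{He}_k/\sqrt{k!}$ and set
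$$m=\lceil\log K\rceil,\qquad Y=b+\sqrt{2\log K},\qquad\kappa=2e^{bY+b^2/2}=e^{O(\sqrt{\log K})}.$$

*Step 1: a low-rank kernel.* For $|a|\le b$ define
$$F(y,a)=\begin{cases}\phi(y)\sum_{k=0}^ma^kJ_k(y)/\sqrt{k!},&|y|\le Y,\\ \phi(|y|-b),&|y|>Y.\end{cases}$$
For $|y|\le Y$, the ratio $\phi_a/\phi$ lies in $[2/\kappa,\kappa/2]$. By F4, the omitted part of its series is at most $2e^{Y^2/4}\sum_{k>m}b^k/\sqrt{k!}=K^{-\omega(1)}$. So for large $K$, on $|y|\le Y$,
$$e^{-1/K}\le F/\phi_a\le e^{1/K},\qquad1/\kappa\le F/\phi\le\kappa.$$
On $|y|>Y$ we have $F\ge\phi_a$, and $F$ has mass at most $1/K$ there.

Each row of the matrix $(F(y_i,a_j))_{i,j}$ evaluates a polynomial of degree at most $m$ at the points $a_j$. Hence Lemma 4 applies with $\rho=\kappa^2$ and gives
$$p_{\mathbf a}(\mathbf y)\le e\,\kappa^{4m}\prod_iF_\mu(y_i),\qquad F_\mu=\frac1K\sum_jF(\cdot,a_j).\tag{5}$$
Here $F_\mu$ depends on $\mathbf a$ only through the numbers $\mu_k=\frac1K\sum_ja_j^k/\sqrt{k!}$ for $1\le k\le m$. Moreover $|\mu_k|\le b^k/\sqrt{k!}$ and $\int F_\mu\le1+3/K$.

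*Step 2: covering the moments.* Put $\Delta=1/(2m\kappa e^{Y^2/4})$. Cover the attainable vectors $\mu$ by at most
$$\prod_{k=1}^m\Big(1+\frac{2b^k}{\Delta\sqrt{k!}}\Big)$$
cubes of side $\Delta$. Fix a cube and an attainable point $\mu^0$ in it. Put
$$\chi_k=\mathbb 1_{\{|y|\le Y\}}\frac{J_k\phi}{F_{\mu^0}},\qquad X_\omega=\Delta\sum_k\omega_k\chi_k\quad\text{for }\omega\in\{\pm1\}^m.$$
We have $F_\mu=F_{\mu^0}\big(1+\sum_k(\mu_k-\mu_k^0)\chi_k\big)$. So every attainable $\mu$ in the cube satisfies
$$\prod_iF_\mu(y_i)\le\Big(\prod_iF_{\mu^0}(y_i)\Big)\exp\Big(\Delta\sum_k\Big|\sum_i\chi_k(y_i)\Big|\Big)\le\sum_\omega\prod_iF_{\mu^0}(y_i)e^{X_\omega(y_i)}.\tag{6}$$

By F4, $|X_\omega|\le1$. Orthonormality and $e^{Y^2/2}\ge K$ give $\int F_{\mu^0}X_\omega^2\le\kappa m\Delta^2\le1/K$. Since $\int J_k\phi=0$, Cauchy–Schwarz gives
$$\int F_{\mu^0}X_\omega=-\Delta\int_{|y|>Y}\sum_k\omega_kJ_k\phi\le\Delta\sqrt{m/K}\le1/K.$$
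Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\int F_{\mu^0}e^{X_\omega}\le1+5/K$. The right side of (6) therefore has integral at most $2^me^5$.

*Step 3: counting.* Sum over the cubes and use (5). Since $\log(1/\Delta)=\frac12\log K+O(\sqrt{\log K})$,
$$\log C_K\le\frac12\sum_{k\ge1}\log^+\frac{Kb^{2k}}{k!}+O\big((\log K)^{3/2}\big).$$
Now apply (4). ∎

### Proof of Lemma 6

Keep $b$ and $m$ from the previous proof. For an arm with mean $a\in[0,1]$, put $x=2a-1$. Its standardized response is $y=bx+Z$, with $Z$ standard normal. Let $\mathsf T_k(x)=\sum_jc_{kj}x^j$ be the Chebyshev polynomial of degree $k$. It is $k^2$-Lipschitz on $[-1,1]$, and $\sum_j|c_{kj}|\le3^k$.

*Step 1: prescribing moments.* For $\mu\in[0,\frac1{2m}]^m$, draw $\vartheta\in[0,\pi]$ with density $\frac1\pi(1+2\sum_k\mu_k\cos k\vartheta)$. Then $\mathbb E\,\mathsf T_k(\cos\vartheta)=\mu_k$.

Let $x_i$ be the $i/K$ quantile of $\cos\vartheta$, rounded to the grid $\{-1,-1+\frac2K,\dots,1\}$. The empirical law of the $x_i$ is within Wasserstein distance $3/K$ of the law of $\cos\vartheta$. Thus
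$$\Big|\frac1K\sum_i\mathsf T_k(x_i)-\mu_k\Big|\le\frac{3k^2}K.$$

*Step 2: reading moments.* Put $G_k(y)=\sum_jc_{kj}b^{-j}\mathrm{He}_j(y)$. By F4, $\mathbb E\,\mathrm{He}_j(bx+Z)=(bx)^j$ and
$$\mathbb E\,\mathrm{He}_j(bx+Z)^2=\sum_l\binom jl^2l!\,(bx)^{2(j-l)}\le j!\,(1+b^2)^j.$$
So $G_k(y)$ has mean $\mathsf T_k(x)$ and variance at most $c^kk!$, where $c=9(1+b^{-2})$.

Let $\eta_k=\sqrt{10mc^kk!/K}$, which is at least $3k^2/K$. By Chebyshev's inequality and a union bound, the responses lie with probability at least $0.9$ in the symmetric set
$$D_\mu=\Big\{\Big|\frac1K\sum_iG_k(y_i)-\mu_k\Big|\le2\eta_k\ \text{ for all }k\le m\Big\}.$$

*Step 3: counting.* Restrict each $\mu_k$ to multiples of $5\eta_k$. The sets $D_\mu$ are then disjoint. By (4), the logarithm of their number is at least
$$\sum_{k\le m}\log^+\frac1{10m\eta_k}=\frac12\sum_{k\le m}\log^+\frac K{1000m^3c^kk!}=\Big(\frac14+o(1)\Big)\Lambda_K.$$
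The coordinate sum of a grid vector takes at most $K^2+1$ values. Keeping only the vectors with the most common sum lowers the logarithm by $O(\log K)$. ∎

### Proof of Theorem 1

Except with probability $2/T$, the conclusion of Lemma 2 holds and the numerical tolerances are met. The exceptional event contributes at most $2$ to the regret. Outside it, every $S$ that passes both tests at level $\ell$ has a computed value within $\epsilon_\ell$ of its true value.

Let $S^*$ be optimal in round $t$, with value $u^*$. Suppose $S^*\in\mathcal A_\ell$ and the round reaches step 3. Every member of $\mathcal A_\ell$ has passed both tests, so $|\max_{\mathcal A_\ell}\hat u-u^*|\le\epsilon_\ell$. It follows that $S^*\in\mathcal A_{\ell+1}$, and that every member of $\mathcal A_{\ell+1}$ has value at least $u^*-4\epsilon_\ell$.

By induction, a round that ends at level $\ell$ has regret at most $8\epsilon_\ell$. The rounds that pass every level contribute at most $4T\epsilon_L\le4$.

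Let $n_\ell$ be the number of rounds that end at level $\ell$. Lemma 3 gives
$$n_\ell\epsilon_\ell^2\le Q:=1024\,\iota\big(\beta^2\Gamma/\sigma^2+2KC_K\log(eT)\big).$$
Hence
$$\sum_\ell8\epsilon_\ell n_\ell\le8\sqrt Q\sum_\ell\sqrt{n_\ell}\le8\sqrt{QLT}.$$
This proves the first bound. The second follows from Lemma 5 and $\log K=o(\Lambda_K)$. ∎

### Proof of Theorem 2

Take the vectors and sets of Lemma 6, with $M=M_K\ge10$. Let $N_j$ count the rounds in which $\mathbf r_t\in D_j$. Then $\sum_jN_j\le T$.

**(a)** Use $K$ arms for each mean in $\{0,\frac1K,\dots,1\}$, with each context equal to its mean. Every $\mathbf a^j$ is then feasible. Put $\epsilon=\frac14\min\{1,\sqrt{M/T}\}$.

First let $R_t$ be Bernoulli. Instance $j\in[M]$ has $R=\frac12+\epsilon\mathbb 1_{D_j}$, and the null instance has $R=\frac12$. Choose $j$ with $\mathbb E_{\rm null}N_j\le T/M$. The chain rule gives $\mathrm{KL}(\mathbb P_{\rm null}\|\mathbb P_j)\le4\epsilon^2T/M\le1/4$. By Pinsker's inequality,
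$$\mathbb E_jN_j\le T/M+T/\sqrt8\le0.46T.$$
The regret on instance $j$ is thus at least
$$\epsilon(0.9T-\mathbb E_jN_j)\ge0.11\min\{T,\sqrt{MT}\}.$$

To make the reward deterministic, partition $D_j$ and its complement into finitely many symmetric cells. Choose them so that each has probability at most $\eta$ under every super arm. Label each cell once with an independent Bernoulli variable of mean $R$, and let the reward be the label.

This process can be coupled with instance $j$ until a cell is visited twice, which has probability at most $T^2\eta$. Averaged over the labels, the optimal value is no smaller than before. So some labeling has regret at least the previous bound minus $T^3\eta$. Take $\eta$ small.

**(b)** In round $t$, give the first cluster the means $\mathbf a^0$ and the second the means $\mathbf a^{j_t}$. The indices $j_t$ are independent and uniform on $[M]$. A context consists of a mean and a cluster label, and the two labels may be arbitrarily far apart.

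For $\omega\in\{\pm1\}^M$, let $R_t$ be Bernoulli with mean
$$R_\omega(\mathbf r)=\frac38+\frac14\Phi\Big(\bar r-\frac12\Big)+\epsilon\sum_{j=1}^M\omega_j\mathbb 1_{D_j}(\mathbf r),\qquad\epsilon=\min\Big\{\frac\sigma{12K(1+\sigma)},\frac17\sqrt{\frac MT}\Big\}.$$
Here $\bar r$ is the average coordinate. All values of $R_\omega$ lie in $[\frac14,\frac34]$.

The second term contributes $\frac14\Phi\big((\bar a-\frac12)/\sqrt{1+\sigma^2/K}\big)$ to $u(\mathbf a)$. On $[0,1]^K$, its partial derivatives lie between $1/(12K(1+\sigma))$ and $1/(10K)$. Differentiating the Gaussian density shows that the last term changes each partial derivative by at most $\epsilon/\sigma$. Thus $0\le\partial_iu\le1/K$.

The vectors $\mathbf a^j$ have equal averages. Hence
$$\omega_j\big(u(\mathbf a^j)-u(\mathbf a^0)\big)\ge(0.9-0.1-0.1)\epsilon=0.7\epsilon.$$
So the agent loses at least $0.7\epsilon$ whenever its choice disagrees with $\omega_{j_t}$.

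Let $\omega^j$ be $\omega$ with sign $j$ flipped. Then $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le22\epsilon^2\mathbb E_\omega N_j$. By the Pinsker and Jensen inequalities, the total variation distance averaged over $\omega$ and $j$ is at most $\sqrt{11\epsilon^2T/M}\le1/2$.

Since $j_t$ is independent of the past, the average error probability in each round is at least $1/4$. The average regret is therefore at least $0.7\epsilon T/4$. Some fixed $\omega$ and context sequence attain this bound. ∎

### Proof of Theorem 3

**(a)** A signature has $O(m_0)$ integer entries, each of magnitude $\mathrm{poly}(K,T)$. So there are $(KT)^{O(\log(KT))}$ possible pairs of signatures.

Within each group, process the arms in decreasing order of index. For each size $k\le K$ and each pair of partial signature sums at levels $\ell-1$ and $\ell$, keep the lexicographically first subset that attains them. Each update either includes or excludes the new arm. At the first level and for the final choice, one signature suffices. The same recursion over all of $[N]$ finds the cluster representatives.

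For feasible $S$, membership in $\mathcal A_\ell$ depends only on the signature at level $\ell-1$. The values $w$, $v$ and $\hat u$ depend only on the signature at level $\ell$. A scan of the table therefore performs all three steps.

It remains to compute $v$ and $\hat u$ for one cluster. The value $g_S(\mathbf r)\in[0,1]$ is a ratio of positive combinations of at most $T+1$ permanents. By F5 it can be approximated to any inverse-polynomial accuracy. The logarithmic entry ratios within a row are $O(1+\|\mathbf r\|_\infty)$, so the expected time is polynomial.

Accuracy $\epsilon_\ell/(4T)$ for each weight suffices for $\hat u$. For $v(S)=\mathbb E_{\mathbf r\sim q_S}g_S(\mathbf r)$, use accuracy $\nu_\ell/4$ and average $\widetilde O(\nu_\ell^{-2})$ samples. Hoeffding's inequality and a union bound keep the total failure probability below $1/T$.

**(b)** Take a graph on $[n]$ with at least one edge. We may assume that $n$ is large in terms of $k$, since brute force handles the other case. Let $K=k+\binom k2$. Identify $[K]$ with $k$ vertex roles $i$ and $\binom k2$ edge roles $ij$.

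Label vertex $v$ by $s_v=v+2nv^2$ and edge $vv'$ by $s_v+s_{v'}$. Such a sum determines $v+v'$ and $v^2+(v')^2$, and hence the pair. All labels are at most $6n^3$. For each role $\rho$ and each label $s$ of the matching kind, create an arm with mean $\rho/(K+1)+sn^{-7}$. There are at most $Kn^2$ arms.

With $d_\rho=a_\rho-\rho/(K+1)$, define
$$Q(\mathbf a)=\sum_\rho\sin^4d_\rho+\sum_{i<j}\sin^2(d_i+d_j-d_{ij}),\qquad P(\mathbf a)=\prod_\pi Q(a_{\pi(1)},\dots,a_{\pi(K)}).$$
Then $P$ is a symmetric trigonometric polynomial that depends only on $k$. Multiply its coefficient at each frequency $\omega$ by $e^{\sigma^2\|\omega\|^2/2}$ to obtain $\widetilde P$. For a small computable $c_k>0$, the function $R=\frac12-c_k\widetilde P$ takes values in $[0,1]$, and $u=\frac12-c_kP$.

Any ordering of a super arm that puts an arm in the wrong role has $Q=\Theta_k(1)$. At most one ordering gets every role right. For that ordering, $Q=O_k(n^{-16})$ if the labels describe a clique, and $Q\ge n^{-14}/2$ otherwise. So if a clique exists, every super arm that does not describe one has gap $\Omega_k(n^{-14})$.

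Run the assumed algorithm for $T=g(k)n^{O(1)}$ rounds, with $g$ computable and $T$ large enough that the regret bound is below $T/2$ times this gap. If a clique exists, the algorithm plays one with probability at least $1/2$, and we can check each super arm that it plays. The algorithm reads only $f(K)(NT)^c$ bits of feedback, which can be simulated in fixed-parameter time with negligible error. This decides $k$-Clique with one-sided error. ∎

### Theoretical Results from Other Works

**F1 (Bernstein's inequality).** Let $X_s\in[0,\gamma]$ be independent with total variance at most $V$. With probability at least $1-2e^{-x}$, their sum is within $\sqrt{2Vx}+\frac23\gamma x$ of its mean.

**F2 (Sinkhorn 1964).** Every positive square matrix can be written as $A_{ij}=x_iP_{ij}y_j$ with $x_i,y_j>0$ and $P$ doubly stochastic.

**F3 (Complex Wick formula).** Let $U$ and $V$ be real matrices of the same shape, and let $z$ be a standard complex Gaussian vector. Then $\mathbb E\prod_i(Uz)_i\overline{(Vz)_i}=\operatorname{per}(UV^\top)$. In particular, $\mathbb E|z_k|^{2n}=n!$.

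**F4 (Hermite polynomials; Abramowitz and Stegun 1964, Chapter 22).** The functions $J_k=\mathrm{He}_k/\sqrt{k!}$ are orthonormal under $\phi$. They satisfy Cramér's inequality $|J_k(y)|\le2e^{y^2/4}$ and the identities
$$\frac{\phi_a(y)}{\phi(y)}=\sum_{k\ge0}\frac{a^kJ_k(y)}{\sqrt{k!}},\qquad\mathrm{He}_j(a+y)=\sum_l\binom jla^{j-l}\mathrm{He}_l(y).$$

**F5 (Jerrum, Sinclair and Vigoda 2004).** The permanent of a positive $K\times K$ matrix can be approximated within relative error $\eta$, with failure probability $\delta'$. The time is polynomial in $K$, $1/\eta$, $\log(1/\delta')$ and the logarithm of the largest ratio between two entries in a row.
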